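# One Potential Suffices: A Short Proof of Generalization Across Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Bullins, Hazan, Kalai and Livni that online Frank-Wolfe learns a low-rank linear representation which generalizes to unseen tasks. The original argument imports its hardest step, a regret bound whose known proofs use either an induction on the optimization error or a computer-designed sum-of-squares certificate. We obtain this bound by completing a square in one scalar variable. The proof also accounts for inexact eigenvector computations, gives explicit constants, and improves the dependence on the confidence parameter.

**Keywords:** Multi-task learning, representation learning, online Frank-Wolfe, potential functions.

## 1. Introduction

A representation learned from past tasks is useful only if it also serves the next one. Bullins et al. (2019) proved such a guarantee for linear representations. Their learner trains one classifier and computes one approximate eigenvector per task. Its output has low rank, and is nearly optimal for future tasks after a number of tasks that does not depend on the dimension.

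How much machinery does this result need? The original proof dualizes the within-task problem, differentiates the resulting maximum, and quotes a bound on the dual solution. It then invokes the regret theorem for online Frank-Wolfe and an online-to-batch theorem. Most of the difficulty lies in the regret theorem, whose proof shows that every iterate stays close to the regularized leader.

Our proof never bounds this distance. If the distance in some round is $r$, the regularized regret grows by at most $r$, while the Frank-Wolfe step makes progress proportional to $r^2$. We put both effects in one potential, whose increment is then bounded whatever the value of $r$. All that we need about the learning problem follows from a single inequality between two representations. Beyond first-order optimality conditions, the only result quoted in the proof of the main theorem is the Hoeffding–Azuma inequality.

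The published pseudo-code needs two corrections. Its step size is printed as $1/t$, whereas the regret theorem it relies on uses $1/\sqrt t$ and is false for $1/t$. It also averages one iterate too many for the stated rank. We prove the theorem for the corrected algorithm, and give the details in Sections 3.2 and 4.

### 1.1. Related Work

Convexity of a regularized loss in the kernel or feature covariance is classical (Lanckriet et al., 2004; Argyriou et al., 2008). Our Lemma 3 condenses the duality argument of Bullins et al. (2019) to the one inequality that is used. Denevi et al. (2018, 2019) study closely related models using projected gradient and mirror descent updates. Their analyses do not cover a learner limited to one eigenvector per task.

The $O(T^{3/4})$ regret of online Frank-Wolfe is due to Hazan and Kale (2012). Their proof, like the streamlined one in Hazan (2016, Chapter 7), has three stages. It bounds the optimization error in every round by induction, converts this to a distance from the leader, and adds the leader's own regret. Garber and Kretzu (2022) and Aggarwal (2026) reach the same rate with different algorithms, based on blocks and inner loops.

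The closest work is that of Weibel et al. (2026a), extended in Weibel et al. (2026b), who replace the induction with a potential. Theirs adds the squared distance from the leader to the regularized regret. Its one-step bound involves two consecutive leaders and a sum-of-squares certificate found by semidefinite programming; they call this proof "quite technical" and defer it to an appendix. We add the gap in function value instead. For fixed parameters, this choice belongs to the family they searched numerically (their Eq. (7)), but is not the member they analyze. Our contribution is to observe that it can be analyzed by hand in a few lines, using the usual Frank-Wolfe progress estimate and the comparison behind the be-the-leader lemma (Kalai and Vempala, 2005). Section 4 recovers their constant in the same way.

The passage from regret to generalization is the martingale argument of Cesa-Bianchi et al. (2002).

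## 2. Problem Setup

A *task* $Z$ is a finite list of examples $(\mathbf x_i,y_i)_{i=1}^m$, with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le1$ and $y_i\in\{-1,1\}$. The length $m$ may vary between tasks. Throughout, the loss $\ell(\cdot,y)$ is convex and 1-Lipschitz, and $\lambda>0$. A representation is a matrix $M$ with $d$ rows, and its loss on $Z$ is

$$\mathcal L_\lambda(M;Z):=\min_{\mathbf w}\ \frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\ell(\mathbf w^\top M^\top\mathbf x_i,y_i).\tag{1}$$

For a distribution $\mathcal D$ over tasks, let $\mathcal L_\lambda(M;\mathcal D):=\mathbb E_{Z\sim\mathcal D}\,\mathcal L_\lambda(M;Z)$. The comparison class and the low-rank class are

$$\mathcal F:=\{M\in\mathbb R^{d\times d}:M\succeq0,\ \|M\|_F=1\},\qquad \mathcal F^{\rm low}_k:=\{M\in\mathbb R^{d\times k}:\|M\|_F=1\}.$$

If a positive semidefinite output is wanted, $M\in\mathcal F_k^{\rm low}$ can be replaced by $(MM^\top)^{1/2}\in\mathcal F$. This has the same rank and, by Lemma 3, the same loss.

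Write $A\bullet B:=\operatorname{tr}(A^\top B)$ and $\mathcal K:=\{B\succeq0:\operatorname{tr}B=1\}$. The map $M\mapsto MM^\top$ takes $\mathcal F$ onto $\mathcal K$. Any $B,B'\in\mathcal K$ have Frobenius norm at most 1 and satisfy $B\bullet B'\ge0$, so $\|B-B'\|_F^2\le2$.

### 2.1. Main Results

The following is the main theorem of Bullins et al. (2019), with explicit constants.

**Theorem 1** *Let $\varepsilon>0$ and $0<\delta<\frac12$. Let $\mathcal S$ consist of $T$ i.i.d. tasks from $\mathcal D$, where*

$$T\ge\max\left\{\Big(\frac{54}{\lambda\varepsilon}\Big)^4,\ \frac{8\log(1/\delta)}{(\lambda\varepsilon)^2}\right\}.\tag{2}$$

*Then Algorithm 1 returns $M_{\mathcal S}\in\mathcal F_T^{\rm low}$ which, with probability at least $1-\delta$, satisfies*

$$\mathcal L_\lambda(M_{\mathcal S};\mathcal D)\le\min_{M\in\mathcal F}\mathcal L_\lambda(M;\mathcal D)+\varepsilon.\tag{3}$$

*In particular, $O\big((\lambda\varepsilon)^{-4}\log^2(1/\delta)\big)$ tasks suffice.*

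For completeness we also prove their companion result on matrix multiplicative weights. Let $\rho$ be any bound on $|\mathcal L_\lambda(M;Z)-\mathcal L_\lambda(N;Z)|$ over all tasks $Z$ and all $M,N\in\mathcal F$. We will see that $\rho=1/(2\lambda)$ is always valid.

**Theorem 2** *Let $d\ge2$. The conclusion (3) holds with probability at least $1-\delta$ for the output $M_{\mathcal S}\in\mathcal F_T^{\rm low}$ of Algorithm 2, provided that $T\ge\log d$ and*

$$T\ge\frac4{(\lambda\varepsilon)^2}\Big(\sqrt{\log d}+\lambda\rho\sqrt{\log(1/\delta)}\Big)^2.$$

The published bound is the case $\rho=1$, a normalization implicit in the online-to-batch theorem used there. It holds whenever $\ell\ge0$ and $\ell(0,y)\le1$, since (1) then lies in $[0,1]$.

## 3. Algorithm and Proofs

We first bound each task's loss by a linear function of $MM^\top$. We then bound the regret on these linear functions, and finally average over the sample.

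### 3.1. Convexification

Fix a task $Z$ and a representation $M$, and let $\mathbf w$ attain the minimum in (1). By first-order optimality, there are subgradients $g_i\in[-1,1]$ of $\ell(\cdot,y_i)$ at $\mathbf w^\top M^\top\mathbf x_i$ such that

$$\lambda\mathbf w=M^\top\mathbf u,\qquad\text{where }\ \mathbf u:=-\frac1m\sum_{i=1}^m g_i\mathbf x_i .$$

We call any such $\mathbf u$ a *residual* of $M$ on $Z$. Clearly $\|\mathbf u\|\le1$.

**Lemma 3** *If $\mathbf u$ is a residual of $M$ on $Z$, then every representation $N$ satisfies*

$$\mathcal L_\lambda(M;Z)-\mathcal L_\lambda(N;Z)\le\frac1{2\lambda}\,\mathbf u\mathbf u^\top\bullet(NN^\top-MM^\top).$$

**Proof** Averaging the subgradient inequalities gives a constant $c$ such that $\frac1m\sum_i\ell(\mathbf z^\top\mathbf x_i,y_i)\ge c-\mathbf u^\top\mathbf z$ for all $\mathbf z$, with equality at $\mathbf z=M\mathbf w$. Hence

$$\mathcal L_\lambda(N;Z)\ge\min_{\mathbf w'}\Big\{\frac\lambda2\|\mathbf w'\|^2+c-\mathbf u^\top N\mathbf w'\Big\}=c-\frac{\|N^\top\mathbf u\|^2}{2\lambda}.$$

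For $N=M$ the minimizer is $M^\top\mathbf u/\lambda=\mathbf w$, so equality holds. Subtracting proves the claim. ■

Applied in both directions, the lemma shows that the loss depends only on $MM^\top$, so we may write $\mathcal L_\lambda(M;Z)=f_Z(MM^\top)$. The lemma gives $f_Z$ a supporting affine function at every point, with slope of norm at most $\frac1{2\lambda}$. Thus $f_Z$ is convex and Lipschitz. Since $0\le\mathbf u^\top B\mathbf u\le1$ on $\mathcal K$, the lemma also shows that $\rho=\frac1{2\lambda}$ is valid.

### 3.2. Algorithm

For a symmetric matrix $A$, let Approx-EV$(A,\varepsilon)$ return a unit vector $\mathbf v$ such that $\mathbf v^\top A\mathbf v$ is within $\varepsilon$ of the largest eigenvalue of $A$. That eigenvalue equals $\max_{C\in\mathcal K}A\bullet C$. All choices made by the algorithms are assumed measurable.

> **Algorithm 1** (Online Frank-Wolfe)
>
> Set $B_1=\mathbf e_1\mathbf e_1^\top$, $\eta=4/\sqrt T$, $a_t=4t^{3/4}$ and $\sigma_t=t^{-1/2}$. For $t=1,\dots,T$:
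>
> 1. Receive $Z_t$. Compute a residual $\mathbf u_t$ on $Z_t$ of any $M$ with $MM^\top=B_t$, and set $P_t=\mathbf u_t\mathbf u_t^\top$.
> 2. Set $A_t=\sum_{s\le t}P_s-2a_t(B_t-B_1)$ and $\mathbf v_t=\text{Approx-EV}\big(\frac\eta{2\lambda}A_t,\varepsilon\big)$.
> 3. Set $B_{t+1}=(1-\sigma_t)B_t+\sigma_t\mathbf v_t\mathbf v_t^\top$.
>
> Return $M_{\mathcal S}\in\mathbb R^{d\times T}$ with $M_{\mathcal S}M_{\mathcal S}^\top=\bar B:=\frac1T\sum_{t\le T}B_t$.

> **Algorithm 2** (Matrix multiplicative weights)
>
> Set $\theta=\sqrt{(\log d)/T}$. For $t=1,\dots,T$, let $B_t\in\mathcal K$ be proportional to $\exp(\theta\sum_{s<t}P_s)$, and compute $P_t$ as above.
>
> Form $\hat B$ from $\bar B=\frac1T\sum_{t\le T}B_t$ by zeroing all but its $T$ largest eigenvalues and rescaling to trace one. Return $M_{\mathcal S}\in\mathbb R^{d\times T}$ with $M_{\mathcal S}M_{\mathcal S}^\top=\hat B$.

These are the algorithms of Bullins et al. (2019) in different notation. The conditions defining a residual are the optimality conditions of their dual program, with $\alpha_i=-g_i/(\lambda m)$, so their gradient is $-P_t/(2\lambda)$. Our $\frac\eta{2\lambda}A_t$ is their $-\nabla F_t(B_t)$, with the regularizer read inside the sum over rounds, as in Hazan and Kale (2012).

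The changes are as follows. We use the step $t^{-1/2}$ in place of $t^{-1}$ (see Section 4), and we average $T$ iterates in place of $T+1$. In Algorithm 2 we add the truncation, without which the output is an average of positive definite matrices and has rank $d$.

The next theorem is the core of the proof. Write $f_t:=f_{Z_t}$.

**Theorem 4** *For every sequence of tasks and every $B\in\mathcal K$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\big(f_t(B_t)-f_t(B)\big)\le\frac{27\,T^{3/4}}{2\lambda}+\frac{\varepsilon T}2.$$

**Proof** Define the regularized regret and the potential by

$$H_t(B):=\sum_{s\le t}P_s\bullet(B-B_s)-a_t\|B-B_1\|_F^2,\qquad \Phi_t:=2\max_{\mathcal K}H_t-H_t(B_{t+1}).$$

Then $\Phi_0=0$ because $a_0=0$, and $\Phi_t\ge\max_{\mathcal K}H_t$ because $B_{t+1}\in\mathcal K$.

Fix $t\ge1$, let $C$ maximize $H_t$ over $\mathcal K$, and put $r:=\|C-B_t\|_F$. Since $\max_{\mathcal K}H_{t-1}\ge H_{t-1}(C)$,

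$$\Phi_t-\Phi_{t-1}\le2\big[H_t(C)-H_{t-1}(C)\big]+\big[H_{t-1}(B_t)-H_t(B_t)\big]-\big[H_t(B_{t+1})-H_t(B_t)\big].\tag{4}$$

The first bracket is at most $P_t\bullet(C-B_t)\le r$, as $a_t\ge a_{t-1}$. The second equals $(a_t-a_{t-1})\|B_t-B_1\|_F^2\le2(a_t-a_{t-1})$. For the third we use the exact expansion

$$H_t(B_t+\Delta)-H_t(B_t)=A_t\bullet\Delta-a_t\|\Delta\|_F^2.$$

At $\Delta=C-B_t$ the left side is nonnegative, so $A_t\bullet(C-B_t)\ge a_tr^2$. By the choice of $\mathbf v_t$, it follows that $A_t\bullet(\mathbf v_t\mathbf v_t^\top-B_t)\ge a_tr^2-\xi$, where $\xi:=2\lambda\varepsilon/\eta$. Taking $\Delta=\sigma_t(\mathbf v_t\mathbf v_t^\top-B_t)$ now gives

$$H_t(B_{t+1})-H_t(B_t)\ge\sigma_t(a_tr^2-\xi)-2a_t\sigma_t^2.$$

Substitute the three bounds into (4). The distance $r$ appears only in $2r-\sigma_ta_tr^2$, which is at most $1/(\sigma_ta_t)$. Therefore

$$\Phi_t-\Phi_{t-1}\le\frac1{\sigma_ta_t}+2a_t\sigma_t^2+2(a_t-a_{t-1})+\sigma_t\xi=\frac{33}4t^{-1/4}+2(a_t-a_{t-1})+\xi t^{-1/2}.$$

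Since $\sum_{t\le T}t^{-1/4}\le\frac43T^{3/4}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, summing gives $\Phi_T\le19\,T^{3/4}+\lambda\varepsilon T$. Finally, by Lemma 3,

$$2\lambda\sum_{t=1}^T\big(f_t(B_t)-f_t(B)\big)\le\sum_{t=1}^TP_t\bullet(B-B_t)\le H_T(B)+2a_T\le\Phi_T+8\,T^{3/4}.\qquad■$$

### 3.3. Proof of Theorem 1

Put $\mathbf v_0:=\mathbf e_1$. The average $\bar B$ is a convex combination $\sum_{j=0}^{T-1}p_j\mathbf v_j\mathbf v_j^\top$. The columns $\sqrt{p_j}\,\mathbf v_j$ therefore form the required factor $M_{\mathcal S}\in\mathcal F_T^{\rm low}$.

For the loss we use the Hoeffding–Azuma inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $X_1,\dots,X_T\in[-\rho,\rho]$ are adapted to a filtration, and $\mathbb E_{t-1}$ denotes conditional expectation given the past, then with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E_{t-1}X_t\le\sum_{t=1}^TX_t+\rho\sqrt{2T\log(1/\delta)}.$$

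Let $B^*$ minimize the continuous convex function $f:=\mathbb E_{Z\sim\mathcal D}f_Z$ over $\mathcal K$, and take $X_t:=f_t(B_t)-f_t(B^*)$. The matrix $B_t$ is chosen before $Z_t$ is drawn, so $\mathbb E_{t-1}X_t=f(B_t)-f(B^*)$. By convexity, with probability at least $1-\delta$,

$$f(\bar B)-f(B^*)\le\frac1T\sum_{t=1}^T\big(f_t(B_t)-f_t(B^*)\big)+\rho\sqrt{\frac{2\log(1/\delta)}T}.\tag{5}$$

With Theorem 4 and $\rho=\frac1{2\lambda}$, this becomes

$$\mathcal L_\lambda(M_{\mathcal S};\mathcal D)-\min_{M\in\mathcal F}\mathcal L_\lambda(M;\mathcal D)\le\frac{27}{2\lambda T^{1/4}}+\frac\varepsilon2+\frac1\lambda\sqrt{\frac{\log(1/\delta)}{2T}}.$$

Under (2), the first and last terms are each at most $\varepsilon/4$, which proves (3).

For the last assertion, if $\lambda\varepsilon\le1$ then the right side of (2) is $O((\lambda\varepsilon)^{-4}\log^2(1/\delta))$. If $\lambda\varepsilon>1$ then $\rho<\varepsilon$, and (3) holds for every $T\ge1$. ■

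### 3.4. Proof of Theorem 2

The regret calculation here is the standard one (Tsuda et al., 2005; Arora and Kale, 2007). It uses the Golden–Thompson inequality: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ (Golden, 1965; Thompson, 1965).

Let $W_t:=\operatorname{tr}\exp(\theta\sum_{s\le t}P_s)$. Since $\theta\le1$ and $0\preceq P_t\preceq I$, we have $e^{\theta P_t}\preceq I+(\theta+\theta^2)P_t$. Hence

$$W_t\le W_{t-1}\big(1+(\theta+\theta^2)P_t\bullet B_t\big)\le W_{t-1}\exp(\theta P_t\bullet B_t+\theta^2).$$

Also $W_0=d$ and $\log W_T\ge\theta\sum_tP_t\bullet B^*$. It follows that

$$\sum_{t=1}^TP_t\bullet(B^*-B_t)\le\frac{\log d}\theta+\theta T=2\sqrt{T\log d}.$$

Each discarded eigenvalue of $\bar B$ is at most $1/T$, and rescaling can only increase the others. Thus $\bar B-\hat B\preceq I/T$, and Lemma 3 gives $f(\hat B)\le f(\bar B)+\frac1{2\lambda T}$. Inequality (5) holds for any online choice of $B_t\in\mathcal K$. Combining it with Lemma 3 and the last display, we get with probability at least $1-\delta$,

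$$f(\hat B)-f(B^*)\le\frac1{2\lambda T}+\frac1\lambda\sqrt{\frac{\log d}T}+\rho\sqrt{\frac{2\log(1/\delta)}T}\le\frac{2\big(\sqrt{\log d}+\lambda\rho\sqrt{\log(1/\delta)}\big)}{\lambda\sqrt T}\le\varepsilon.$$

Finally, $\hat B$ has trace one and rank at most $T$, so $M_{\mathcal S}\in\mathcal F_T^{\rm low}$. ■

## 4. Discussion

The proof of Theorem 4 needs no inductive hypothesis, no comparison of consecutive leaders, and no separate regret bound for the leader. A round in which the iterate is far from the leader is paid for by the progress made in that same round.

The argument applies to online Frank-Wolfe in general, and its brevity costs nothing in the constant. Take a compact convex set of diameter $D$ in a Euclidean space, gain vectors $P_t$ of norm at most $G$, an exact linear oracle, and constant parameters $a$ and $\sigma$. Use the potential $\frac43\max H_t-\frac13H_t(B_{t+1})$. Optimality of $C$ gives $H_t(C)-H_t(B_t)\ge ar^2$, and so $A_t\bullet(C-B_t)\ge2ar^2$. The increment of the potential is then at most

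$$\frac43Gr-\frac23\sigma ar^2+\frac13a\sigma^2D^2\le\frac{2G^2}{3\sigma a}+\frac{a\sigma^2D^2}3.$$

For $T\ge3$, choose $\sigma=\sqrt{3/T}$ and $a=(G/D)(T/3)^{3/4}$. Summing and adding $aD^2$ bounds the regret by $4GD(T/3)^{3/4}$. These are the tuning and the regret bound of Weibel et al. (2026a, Theorem 3.1).

We close by justifying the correction to the step size. The original proof rests on the worst-case regret bound of Hazan and Kale (2012, Theorem 4.4), for which their Theorem 3.1 prescribes the exponent $\frac34-\frac14=\frac12$. No sublinear worst-case bound holds with step $1/t$.

To see this, let $d\ge2$, let $T$ be even, and take $\ell(z,y)=-yz$. The task with the single example $(\mathbf x,1)$ has loss $-\mathbf x^\top B\mathbf x/(2\lambda)$. Present $\mathbf x=0$ for $T/2$ rounds, and then repeat a unit vector $\mathbf x$ with $\mathbf x^\top B_{T/2+1}\mathbf x\le\frac12$. With step $1/t$, the iterates are running averages of the matrices $\mathbf v_s\mathbf v_s^\top$, so $B_{T/2+1}$ keeps weight at least $\frac12$ through round $T$. Hence $\mathbf x^\top B_t\mathbf x\le\frac34$ throughout the second half, and the regret against $\mathbf x\mathbf x^\top$ is at least $T/(16\lambda)$. We therefore treat $1/t$ as a misprint, and make no claim about that schedule on i.i.d. tasks.
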